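# The Projection Path onto a Nonnegative Max-Heap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the projection onto a nonnegative max-heap changes when the input moves along a line. Liu, Sun and Ye build this projection from *maximal root-trees*, which are chosen from an exponentially large family. We show that on every tree with $p$ nodes, and for all positive node weights, the maximal root-tree changes only $O(p^2)$ times along a line. This is tight: on a weighted full binary tree it can change $p^2/6$ times. It follows that the projection path has $O(p^3)$ linear pieces on every tree, and $\Theta(p^2)$ in the worst case on weighted full binary trees. The best general bound that we can extract from earlier work is quasi-polynomial. With unit weights, the path can still have $\Omega(p^2)$ pieces. Our method also gives a polynomial bound for the two-parameter closure problem on rooted trees, which settles that case of a question of Eppstein.

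## 1 Introduction

In regression with hierarchically ordered features, one often wants a feature to enter the model only together with its parent. For a rooted tree $T=(V,E)$ with $p$ nodes, Liu, Sun and Ye [9] enforce this through the nonnegative max-heap

$$P=\{\mathbf x\in\mathbb R^p:\ \mathbf x\ge 0,\ x_i\ge x_j \text{ whenever } i \text{ is the parent of } j\}. \tag{1}$$

Given weights $w_i>0$, the projection onto $P$ is

$$\pi_P(\mathbf v)=\arg\min_{\mathbf x\in P}\ \tfrac12\sum_i w_i(x_i-v_i)^2. \tag{2}$$

For unit weights, their algorithm Atda solves (2) by repeatedly removing a root-containing subtree of largest mean, the *maximal root-tree*. Problem (2) is a nonnegative version of isotonic regression on a tree [11].

The projection is often needed along a whole line of inputs, which gives the *projection path*

$$\mathbf x(t)=\pi_P(\mathbf v+t\mathbf u),\qquad t\in\mathbb R. \tag{3}$$

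In a projected gradient method, $t$ is the step size. The regularization path of $\min_{\mathbf x\in P}\frac12\|A\mathbf x-\mathbf b\|^2+t\sum_i c_ix_i$ also has the form (3) when $A$ has nonzero orthogonal columns $\mathbf a_i$. In that case $w_i=\|\mathbf a_i\|^2$, $v_i=\mathbf a_i^T\mathbf b/w_i$ and $u_i=-c_i/w_i$. We ask: *how often can the maximal root-tree change along a line, and how many linear pieces can the path have?*

Solution paths can be exponentially long for the Lasso [10] and for support vector machines [7], while the weighted fused Lasso on a chain has a quadratic bound [1]. The work closest to ours concerns subtrees of largest *sum*. Carlson and Eppstein [2] showed that the best such subtree changes $O(p)$ times when the node values depend linearly on one parameter. Eppstein [4] extended this to series-parallel orders, and left open whether polynomial bounds hold with more than one parameter. Maximizing a *mean* is a two-parameter problem, since the mean itself acts as a second parameter. Root-trees can be encoded as paths in an acyclic graph, by visiting the nodes in preorder and either taking a node or skipping its subtree. The multiparameter shortest-path bound of Gajjar and Radhakrishnan [6] therefore gives a quasi-polynomial bound for our question. We know of no earlier polynomial bound.

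Our contribution is the following set of bounds. The upper bounds hold for all positive weights.

| Quantity | Upper bound | Lower bound |
|---|---|---|
| Changes of the maximal root-tree | $4p^2$ | $p^2/6$ (weighted), $\Omega(p^{1.29})$ (unit weights) |
| Breakpoints of the path, full binary tree | $2p^2$ | $p^2/6$ (weighted) |
| Breakpoints of the path, general tree | $4p^3$ | $2p^2/9$ (unit weights) |

Section 2 reduces the path to the maximal root-trees of the subtrees. Section 3 proves the quadratic upper bound, Section 4 gives the lower bounds, and Section 5 concludes.

## 2 The Projection Path: A Top-Down Reduction

We first adapt the definitions of [9] to weighted, moving inputs. We identify a subtree with its node set, and write $T_i$ for the subtree formed by node $i$ and all its descendants.

**Definition 1.** *A root-tree of $T$ is a connected set of nodes containing the root, and $R(T)$ is the set of root-trees. The mean of a nonempty node set $S$ at time $t$ is $\sum_{i\in S}w_i(v_i+tu_i)/\sum_{i\in S}w_i$.*

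**Definition 2.** *Let $\mu_i(t)$ be the largest mean of a root-tree of $T_i$, and let $m_i(t)=\max(\mu_i(t),0)$. The maximal root-tree of $T_i$ is the largest root-tree with mean $\mu_i(t)$ if $\mu_i(t)>0$, and is $T_i$ otherwise.*

Each $\mu_i$ is convex and piecewise linear. We denote its number of pieces by $k_i$.

**Definition 3.** *A labelling $\ell$ assigns to each node an affine function $\ell_i$ of $z=(t,\lambda)\in\mathbb R^2$. We write $\ell(S)=\sum_{i\in S}\ell_i$, with $\ell(\emptyset)=0$. The labelling of the instance (3) is*

$$\ell_i(t,\lambda)=w_i(v_i+tu_i-\lambda). \tag{4}$$

Under (4), at the point $(t,\mu_i(t))$ every $S\in R(T_i)$ has $\ell(S)\le0$, with equality exactly when $S$ has largest mean. Since $\ell(S\cup S')+\ell(S\cap S')=\ell(S)+\ell(S')$, the root-trees of largest mean are closed under union. Thus the maximal root-tree is unique.

### 2.1 Tracing the Path

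For fixed $t$, Atda assigns the value $m_j$ to the maximal root-tree of the current tree $T_j$, removes it, and recurses on the remaining subtrees. We call the removed sets *blocks*. Algorithm 1 treats all $t$ in an interval at once.

---

**Algorithm 1** Tracing the Projection Path

**Input:** $T,\mathbf w,\mathbf v,\mathbf u$ and a bounded interval $I$
**Output:** $\mathbf x(t)$ for all $t\in I$

1. For each node $i$, compute $\mu_i$ on $I$ by the method of Eisner and Severance [3].
2. Cut $I$ at the breakpoints of all the functions $m_i$.
3. On each resulting interval, interpolate $\mathbf x$ linearly between its endpoint values, which are given by (5) below.

---

### 2.2 Illustration & Justification

Consider a tree of depth 1 with unit weights. Its root has value $0$, and leaves $1,2,3$ have values $2t-1$, $10t-30$ and $50t-800$. A root-tree uniquely maximizes the mean when its leaves lie above its mean and the other leaves lie below. This gives six different maximizers.

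| $t$ | Leaf values | Leaves used | Mean |
|---|---|---|---|
| 0 | $-1,-30,-800$ | none | $0$ |
| 1 | $1,-20,-750$ | 1 | $1/2$ |
| 4 | $7,10,-600$ | 1, 2 | $17/3$ |
| 5 | $9,20,-550$ | 2 | $10$ |
| 20 | $39,170,200$ | 2, 3 | $370/3$ |
| 25 | $49,220,450$ | 3 | $225$ |

Nodes both enter and leave, so the maximizers are not nested. We return to this example in Section 4.

The next lemma is the weighted form of [9, Theorem 1]. We include a proof for completeness.

**Lemma 1.** *Atda solves (2), and*

$$x_i(t)=\min\{m_j(t): j \text{ is } i \text{ or an ancestor of } i\}. \tag{5}$$

**Proof:** Let $\mathbf x$ be the output for input $\mathbf v$, and let $B$ be a block with top node $j$ and $m_j>0$. Every $i\in B$ has $m_i\ge m_j$, since otherwise removing $B\cap T_i$ would raise the mean of $B$. Every $i\notin B$ with parent in $B$ has $m_i<m_j$, since otherwise $B$ could be enlarged without lowering its mean. A block with $m_j=0$ is all of $T_j$. Hence $\mathbf x$ satisfies (5) and lies in $P$.

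The cone $P$ is generated by the indicator vectors of root-trees. So it remains to check that $\sum_i w_i(v_i-x_i)x_i=0$, and that $\sum_{i\in S}w_i(v_i-x_i)\le0$ for every $S\in R(T)$. The equality holds because, on each block, $\mathbf x$ is zero or the block mean. The inequality holds because $S$ meets the block with top $j$ either in the empty set or in a root-tree of $T_j$, whose mean is at most $m_j$. $\square$

**Theorem 1.** *The maximal root-tree of $T_i$ is constant on each open interval between the at most $k_i$ breakpoints of $m_i$. The path (3) has at most $K=\sum_i k_i$ breakpoints, and Algorithm 1 computes it in $O(pK)$ arithmetic operations.*

**Proof:** The function $m_i$ is a maximum of $k_i+1$ affine functions, so it has at most $k_i$ breakpoints. On an open interval without breakpoints, $m_i$ is either zero throughout or positive throughout. In the first case the maximal root-tree is $T_i$. In the second, the mean of each root-tree is affine and at most $m_i$, so it equals $m_i$ everywhere on the interval or nowhere on it. This proves the first claim.

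On an open interval where no $m_i$ has a breakpoint, Atda therefore produces fixed blocks, and $\mathbf x(t)$ is affine.

The method of [3] recovers a convex function with $k$ linear pieces from $O(k)$ queries, each returning a supporting line at a given point. A root-tree of largest mean supplies such a line, and can be found in linear time [2, Theorem 2]. Step 1 thus costs $O(pK)$. Sorting the breakpoints, and evaluating (5) from the top down at each of them, fits within the same bound. $\square$

## 3 Counting the Maximal Root-Trees

It remains to bound $k_i$. The graph of $\mu_i$ is a convex curve, and we count the maximizers of $\ell(S)$ along an *arbitrary* convex curve. This allows an induction on the tree in which the curve stays fixed.

Fix any labelling $\ell$ and a finite set $Z$ of points, ordered by $t$, on the graph of a convex or concave function on an interval. In Lemmas 2 and 3 we assume that, at each point of $Z$, the sums $\ell(S)$ over all $S\subseteq V$ are distinct.

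**Definition 4.** *Let $H$ be a connected part of $T$, rooted at its top node. Its winner at $z$ is the maximizer of $\ell(S)(z)$ over $R(H)$. Its optional winner is the maximizer over $R(H)\cup\{\emptyset\}$. Let $D(H)$ be the number of distinct winners over $z\in Z$, and let $D(\emptyset)=0$.*

We split the winners according to whether they contain a given node, as in the divide-and-conquer arguments of [4].

**Lemma 2.** *Let $c$ be a node, and let $\mathcal H$ be the set of subtrees left after deleting the path from the root to $c$. Then*

$$D(T)\le D(T\setminus T_c)+1+2\sum_{H\in\mathcal H}D(H). \tag{6}$$

**Proof:** Along the curve, $\ell(S)-\ell(S')$ is a convex or concave function of $t$, so it cannot take the signs $+,-,+,-$ in this order. The sequence of optional winners of $H$ therefore has no subsequence $S,S',S,S'$ with $S\ne S'$. Such a sequence on $r$ symbols has at most $2r-1$ constant runs, by the Davenport–Schinzel bound of order two [12]. Here $r\le D(H)+1$, so the optional winner changes at most $2D(H)$ times.

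A winner of $T$ that omits $c$ is a winner of $T\setminus T_c$. A winner that contains $c$ is the union of the path to $c$ with the optional winners of all $H\in\mathcal H$. This union changes at most $2\sum_H D(H)$ times along $Z$. $\square$

Call a tree *binary* if each node has at most two children. On a full binary tree, taking $c$ to be the root in (6) multiplies the bound by four when the size doubles. A quadratic bound for all trees thus leaves no room to lose a constant factor per level. We avoid such a loss by cutting a heavy path [13] at a randomly shifted geometric sequence of subtree sizes. Random geometric scales are a familiar device in approximation algorithms; see, for example, [8].

**Lemma 3.** *If $T$ is binary, then $D(T)\le|T|^2$.*

**Proof:** We use induction on $|T|$. Let $c_1,\dots,c_q$ be a path from the root to a leaf that always enters a largest child subtree. Let $C_k=T_{c_k}$ and $C_{q+1}=\emptyset$, and let $H_k$ be the other child subtree of $c_k$, which may be empty. Put

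$$n_k=|C_k|+1,\qquad a_k=n_k-n_{k+1}=|H_k|+1,\qquad n=n_1 .$$

Then $1\le a_k\le n_{k+1}$, $n_q=2$ and $n_{q+1}=1$. For $i\le k$, Lemma 2 and the induction hypothesis give

$$D(C_i)\le\Big(\sum_{j=i}^{k-1}a_j\Big)^2+1+2\sum_{j=i}^k(a_j-1)^2+2D(C_{k+1}). \tag{7}$$

*Choosing the cuts.* Draw $\theta\in(1/2,1)$ with density $\theta^{-2}$, and call the numbers $n\theta2^{-r}$, $r=0,1,\dots$, grid points. For $0<s\le n$, let $W(s)$ be $2$ raised to the number of grid points greater than $s$. For $s\in[n/2,n]$ we have $\mathbb EW(s)=1+\Pr(\theta>s/n)=n/s$. Since $W(s/2)=2W(s)$, it follows that

$$\mathbb E\,W(s)=n/s\qquad\text{for all } 0<s\le n. \tag{8}$$

Mark the index $k$ if $(n_{k+1},n_k]$ contains a grid point. This interval contains at most one, because $n_k\le2n_{k+1}$. With $W_k=W(n_k)$, we therefore have $W_{k+1}=2W_k$ if $k$ is marked, and $W_{k+1}=W_k$ otherwise.

The index $q$ is always marked, so $1,\dots,q$ splits into runs, each ending at its only marked index. Apply (7) to each run $i,\dots,k$, multiply by $W_i$, and add. The terms involving $D$ telescope, and we obtain

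$$D(T)\le\sum_{k=1}^q\Big[2W_k(a_k-1)^2+(W_{k+1}-W_k)+U_{kk}a_k^2+2a_k\sum_{l>k}U_{kl}a_l\Big], \tag{9}$$

where $U_{kl}=W_k$ if none of $k,\dots,l$ is marked, and $U_{kl}=0$ otherwise.

If $n_{l+1}\le n_k/2$, then $(n_{l+1},n_k]$ contains a grid point, so $U_{kl}=0$. Otherwise it contains at most one, so $U_{kl}=2W_k-W_{l+1}$. In both cases (8) gives

$$\mathbb E\,U_{kl}=n\,\big(2/n_k-1/n_{l+1}\big)_+ .$$

*Bounding one term.* Fix $k$, and write $\nu=n_k$, $a=a_k$, $b=n_{k+1}$ and $e=b-a=2b-\nu\ge0$. Then $\mathbb EU_{kk}=ne/(\nu b)$. The function $s\mapsto(2/\nu-1/s)_+$ is nondecreasing, and $a_l$ is the length of $[n_{l+1},n_l]$. Hence

$$\frac1n\sum_{l>k}a_l\,\mathbb EU_{kl}\le\int_{\nu/2}^{b}\frac{2s-\nu}{\nu s}\,ds\le\int_{\nu/2}^{b}\frac{2(2s-\nu)}{\nu^2}\,ds=\frac{e^2}{2\nu^2}.$$

The expectation of the $k$-th term of (9), divided by $n$, is thus at most

$$a\Big[\frac{2a}{\nu}+\frac{ae}{\nu b}+\frac{e^2}{\nu^2}\Big]-\frac{4a-2}{\nu}+\frac{a}{\nu b}. \tag{10}$$

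Using $2a=\nu-e$ and $a=b-e$, the bracket equals $1-e^2/(\nu b)+e^2/\nu^2$, which is at most $1$. Also $4a-2\ge2a/b$. So (10) is at most

$$a-\frac a{\nu b}=a_k-\Big(\frac1{n_{k+1}}-\frac1{n_k}\Big).$$

Summing over $k$ gives $D(T)\le n\big[(n-1)-(1-1/n)\big]=(n-1)^2=|T|^2$. $\square$

We now remove the assumptions on degrees and ties.

**Lemma 4.** *For any tree, any labelling and any $Z$ as above, some family of fewer than $4p^2$ root-trees contains a maximizer of $\ell(S)(z)$ over $R(T)$ for every $z\in Z$. For a binary tree, $p^2$ root-trees suffice.*

**Proof:** Below each node with $r>2$ children, insert a path of $r-2$ new nodes with label $0$, and distribute the children so that the tree becomes binary. The new tree has fewer than $2p$ nodes. Dropping the new nodes maps its root-trees onto $R(T)$ and preserves $\ell$.

Add small generic constants to the labels, so that all ties on $Z$ are broken and no strict inequality on $Z$ is reversed. Every winner then maps to an original maximizer, and Lemma 3 applies. $\square$

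**Theorem 2.** *For all positive weights and all $\mathbf v,\mathbf u$, we have $k_i<4|T_i|^2$. If $T_i$ is binary, then $k_i\le|T_i|^2$.*

**Proof:** Apply Lemma 4 to $T_i$ with the labelling (4), taking one point $(t,\mu_i(t))$ from the interior of each piece. The mean of a maximizer at such a point coincides with $\mu_i$ on that whole piece. Different pieces have different slopes, so no root-tree is a maximizer at two of these points. $\square$

**Corollary 1.** *On a tree of depth $h$, the path (3) has at most $4\sum_i|T_i|^2\le4p^2(h+1)\le4p^3$ breakpoints. On a full binary tree it has at most $2p^2$.*

**Proof:** Combine Theorems 1 and 2. The subtrees rooted at a given depth are disjoint, so their squared sizes sum to at most $p^2$. At depth $r$ of a full binary tree, they sum to at most $2^{-r}p^2$. $\square$

Lemma 4 also controls the whole parameter plane. This gives the rooted-tree, two-parameter case of the question in [4].

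**Corollary 2.** *For any labelling, at most $16p^3$ sets are the unique maximizer of $\ell(S)(z)$ over $R(T)\cup\{\emptyset\}$ at some $z\in\mathbb R^2$.*

**Proof:** A small perturbation of the labels keeps each such set a unique maximizer somewhere. We may therefore assume that $\ell(S)$ has a nonzero coefficient of $\lambda$ for all $S\neq\emptyset$. Then $F_i=\max_{S\in R(T_i)}\ell(S)$ is convex and is not constant on any vertical segment. Where no $F_i$ vanishes, the maximizer is unique: it contains a node exactly when $F$ is positive at that node and at all its ancestors.

Let $\Omega$ be the open convex region where a given set is the unique maximizer. We may assume $\Omega\ne\mathbb R^2$. At a boundary point of $\Omega$ some $F_i$ vanishes, so $F_i(\Omega)$ is a nondegenerate interval with $0$ in its closure. Hence, for one small $\varepsilon>0$, every region meets one of the $2p$ level sets $\{F_i=\pm\varepsilon\}$.

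Each point of $\{F_i=c\}$ is the lower or upper end of a vertical section of the convex set $\{F_i\le c\}$. Each level set therefore lies on one convex graph and one concave graph. Choose a point of each region on one of these $4p$ graphs, and apply Lemma 4 to each graph. Including the empty set, the count is at most $4p(4p^2-1)+1$. $\square$

## 4 Worst-Case Constructions

**Tightness on the Full Binary Tree.** We show that the factor four allowed by (6) can be attained at every level. Recursive perturbation has been used for other parametric lower bounds [5]. Here we join two copies of an instance, perturbed in opposite directions so that their graphs cross on every piece and near every breakpoint. The main task is to build a new perturbation that allows this step to be repeated.

**Theorem 3.** *For the full binary tree with $p=2^{d+1}-1$ nodes, there are positive weights and a line along which the maximal root-tree takes at least $((p+1)^2+2)/6$ values. The root coordinate of $\mathbf x(t)$ has at least as many linear pieces.*

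**Definition 5.** *A chain of length $N$ for a labelling $\ell$ consists of points $z_0,\dots,z_N$ and distinct root-trees $S_1,\dots,S_N$ such that: 1) each $\ell(S_j)$ is nonconstant, and 2) $\ell(S)(z_j)\le0$ for all $S\in R(T)$, with equality exactly when $S\in\{S_j,S_{j+1}\}$ (undefined terms are omitted). For $0<\varepsilon\le1$, an $\varepsilon$-tilt of the chain is a second labelling $\delta$ for which all the numbers*

$$\alpha_j=-\delta(S_j)(z_{j-1}),\qquad \beta_j=\delta(S_j)(z_j)$$

*lie within $\varepsilon$ of $3$.*

**Lemma 5.** *Suppose that $T$ has a labelling with a chain of length $N$ and an $\varepsilon$-tilt, where $\varepsilon\le1/7$. Let $T'$ consist of a new root above two copies of $T$. Then $T'$ has a labelling with a chain of length $4N-1$ and a $7\varepsilon$-tilt.*

**Proof:** For a small $\eta>0$, define the labellings $y=\ell/\eta$, $A=y+\delta$ and $B=y-\delta$ of $T$. A root-tree of $T'$ is described by a pair $(X,Y)$ with $X,Y\in R(T)\cup\{\emptyset\}$. Set

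$$\ell'(X,Y)=-2+A(X)+B(Y), \tag{11}$$

$$\delta'(X,Y)=\Big[3\delta(X)-\tfrac32A(X)-3\cdot\mathbf 1_{X\ne\emptyset}\Big]+\Big[3\delta(Y)+\tfrac32B(Y)+3\cdot\mathbf 1_{Y\ne\emptyset}\Big]. \tag{12}$$

Both are labellings: the constants are assigned to the new root and to the roots of the two copies. The new chain lists, for $j=1,\dots,N$, the root-trees

$$(\emptyset,S_j),\quad(S_j,S_j),\quad(S_j,\emptyset),\quad(S_j,S_{j+1}),$$

omitting the last one when $j=N$. We first construct the points between them.

*Points near a segment.* The function $\ell(S_j)$ is nonconstant and vanishes on the segment $z_{j-1}z_j$, along which $\delta(S_j)$ runs from $-\alpha_j\le-2$ to $\beta_j\ge2$. These two functions are therefore affine coordinates on the plane. Define $P_j^1$ and $P_j^2$ by $y(S_j)=1$, with $\delta(S_j)=-1$ and $\delta(S_j)=1$ respectively.

As $\eta\to0$, both points converge to interior points of the segment, where $\ell(S)<0$ for every root-tree $S\ne S_j$. So $A(S)$ and $B(S)$ tend to $-\infty$ for all such $S$. The pair $(A(S_j),B(S_j))$ equals $(0,2)$ at $P_j^1$ and $(2,0)$ at $P_j^2$.

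*Points near a breakpoint.* Let $1\le j<N$. The gradients of $\ell(S_j)$ and $\ell(S_{j+1})$ are independent, because the second function vanishes at $z_j$ but not at $z_{j-1}$. Define $P_j^3$ and $P_j^4$ by requiring $(A(S_j),B(S_{j+1}))$ to equal $(2,0)$ and $(0,2)$ respectively.

After multiplication by $\eta$, these equations are small perturbations of a nonsingular system with solution $z_j$. So both points exist for small $\eta$ and converge to $z_j$. At both,

$$B(S_j)\le2-2\beta_j+o(1)<0,\qquad A(S_{j+1})\le2-2\alpha_{j+1}+o(1)<0,$$

while $A(S),B(S)\to-\infty$ for every root-tree $S\notin\{S_j,S_{j+1}\}$.

*The two ends.* Define $P_0^4$ by $\delta(S_1)=-\alpha_1$ and $B(S_1)=2$. This point converges to $z_0$, and there $A(S_1)=2-2\alpha_1<0$. Define $P_N^3$ by $\delta(S_N)=\beta_N$ and $A(S_N)=2$. This point converges to $z_N$, and there $B(S_N)=2-2\beta_N<0$. At each end, the values of all other root-trees tend to $-\infty$.

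Now maximize (11) separately over $X$ and $Y$. For small $\eta$, the maximum at each constructed point is $0$. It is attained exactly by the root-trees in whose rows that point appears below. The last two columns evaluate (12), up to $o(1)$.

| Root-tree | First point | Second point | $\delta'$ at first point | $\delta'$ at second point |
|---|---|---|---|---|
| $(\emptyset,S_j)$ | $P_{j-1}^4$ | $P_j^1$ | $6-3\alpha_j$ | $3$ |
| $(S_j,S_j)$ | $P_j^1$ | $P_j^2$ | $-3$ | $3$ |
| $(S_j,\emptyset)$ | $P_j^2$ | $P_j^3$ | $-3$ | $3\beta_j-6$ |
| $(S_j,S_{j+1})$ | $P_j^3$ | $P_j^4$ | $-3+3(\beta_j-\alpha_{j+1})$ | $3+3(\beta_j-\alpha_{j+1})$ |

For each listed root-tree, $\eta\nabla\ell'$ tends to $\nabla\ell(S_j)$, $2\nabla\ell(S_j)$ or $\nabla\ell(S_j)+\nabla\ell(S_{j+1})$. None of these is zero, so we have a chain. The entries in the last two columns are within $6\varepsilon$ of $-3$ and $3$ respectively. Hence $\delta'$ is a $7\varepsilon$-tilt for small $\eta$. $\square$

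**Proof of Theorem 3:** Start from one node with $\ell=-\lambda$, $\delta=t$, $z_0=(-3,0)$ and $z_1=(3,0)$. This is a chain of length one with a $7^{-d}$-tilt. Applying Lemma 5 a total of $d$ times gives a chain of length

$$N=\frac{2\cdot4^d+1}{3}=\frac{(p+1)^2+2}{6}.$$

By (11) and (12), both labels at every internal node are constant. If each $\eta$ is small enough, then $\ell_i$ has a negative coefficient of $\lambda$ at every leaf.

Near the midpoint of $z_{j-1}z_j$, the set $S_j$ is the unique maximizer of $\ell$ over $R(T)$, and $\ell(S_j)$ changes sign. Both facts survive if we subtract a sufficiently small positive multiple of $\lambda$ from every internal label. The labelling then has the form (4) with positive weights, and each $S_j$ is the unique maximizer at a point where $\ell(S_j)=0$. Thus each $S_j$ uniquely maximizes the mean at some time.

Adding a large constant to all $v_i$ makes these means positive. Each $S_j$ is then a maximal root-tree, and gives its own linear piece of the root coordinate. $\square$

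Adding a common affine function of $t$ to all node values does not change which root-tree has largest mean. After shifting $t$, we can therefore take all $u_i$ negative and all relevant times positive. So Theorem 3 also applies to the regularization path of Section 1, with all $c_i>0$.

**Unit Weights.** The construction above gives the internal nodes very small weights. Paths can also be long for the unweighted projection of [9].

**Theorem 4.** *Let all weights equal one. 1) For $p=4^d$, there are a tree and a line along which the maximal root-tree takes at least $6^d=p^{\log_46}$ values. 2) For $p=3k-1$, there are a tree and a line for which (3) has at least $k(2k-1)\ge2p^2/9$ breakpoints.*

**Proof:** For the first part, let $\bar u(S)$ be the average slope of the nodes of $S$. Call a root-tree $S$ *centered* if it uniquely maximizes the mean at $t=\bar u(S)$. A one-node tree has one centered root-tree. Let $\Gamma$ be the example of Section 2.2, with node values $f_g+tb_g$ for $g=0,1,2,3$. Its six listed root-trees have average slopes $0,1,4,5,20,25$, so all six are centered.

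Given $T$, form $T'$ from four copies of $T$, making the roots of copies $1,2,3$ children of the root of copy $0$. Give node $i$ of copy $g$ the value

$$v_i+tu_i+\eta\,b_g(t-u_i)+\eta^2f_g .$$

Let $S$ be centered in $T$, and let $Q$ be centered in $\Gamma$ with average slope $\bar b(Q)$. The root-tree $Q\times S$ of $T'$ has average slope $t^*=\bar u(S)+\eta\bar b(Q)$.

At time $t^*$, the mean of any root-tree $Q'\times S$ is the mean of $S$ in $T$, plus $\eta^2$ times the mean of $Q'$ in $\Gamma$ at time $\bar b(Q)$. Among these root-trees, $Q'=Q$ is the unique best. Any other root-tree of $T'$ meets some copy in a root-tree different from $S$, so its mean has a strictly smaller limit as $\eta\to0$. Thus $Q\times S$ is centered for small $\eta$. Each step multiplies the size by four and the number of centered root-trees by at least six. Finally, add a constant to all values to make the relevant means positive.

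For the second part, take a sequential list $1,\dots,2k-1$ rooted at $1$, and attach $k$ leaves to node $k$. Leaf $r$ has the constant value $r\varepsilon$, where $\varepsilon=1/(4k^2)$ and $r=1,\dots,k$. Let $\tau_j=2j$ for $0\le j<k$, and $\tau_j=2(j-k)+1$ for $k\le j<2k$. Put $G_j(t)=2\tau_jt-\tau_j^2$, and give list node $j$ the value $G_j-G_{j-1}$. At $t=\tau_j$, the function $G_j$ exceeds every other $G_i$ by at least $1$.

If $t=\tau_j$ is even, then $j+1\le k$, and every root-tree of $T_{j+1}$ has sum at most $-1+k^2\varepsilon<0$. By (5), $x_k=0$. If $t=\tau_j$ is odd, then for every $i\le k$ the nodes $i,\dots,j$ have sum at least $1$. By (5), $x_k\ge1/(2k)>k\varepsilon$.

Fix $r$ and one of the $2k-1$ unit intervals between consecutive integers in $[0,2k-1]$. Let $t^*$ be the time in it, nearest to its odd endpoint, at which $x_k=r\varepsilon$. On one side of $t^*$ we have $x_k>r\varepsilon$, so $x_k$ and $\min(x_k,r\varepsilon)$ cannot both be affine near $t^*$. By (5), the latter is the coordinate of leaf $r$. Hence $t^*$ is a breakpoint of the path, and these $k(2k-1)$ times are distinct. $\square$

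## 5 Conclusion

We have shown that the weighted maximal root-tree changes $\Theta(p^2)$ times along a line in the worst case. The projection path onto a nonnegative max-heap therefore has polynomial size on every tree and can be traced in polynomial time. On weighted full binary trees its worst-case size is $\Theta(p^2)$.

Two gaps remain. For trees of unrestricted depth, we place the worst-case size of the whole path only between $\Omega(p^2)$ and $O(p^3)$. For unit weights, we place the exponent for the maximal root-tree only between $\log_46$ and $2$.
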